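# Randomized Optimal Consensus over Decision-Dependent Graphs: Sharp Connectivity Thresholds and Convergence Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the randomized optimal consensus algorithm of Shi and Johansson, each of $n$ agents averages with its neighbors with probability $p$, and otherwise projects onto its own convex set. Their convergence theorems assume that the communication graph is independent of these decisions. We determine how far this assumption can be relaxed. For directed graphs whose disjoint windows of length $B$ are strongly connected independently with probability at least $q$, it can be dropped if and only if $q>1-p^{(n-1)B}$. For bidirectional graphs that are connected over every window, with nondecreasing window lengths $B_\tau$, the guarantee survives dependence on the current decisions if and only if $\sum_\tau p^{n(n-1)B_\tau/2}=\infty$. It survives arbitrary dependence if and only if $\sum_\tau p^{(n-1)^2B_\tau}=\infty$. Finally, we fix $p$ and consider graphs that are connected at every step, with symmetric weights bounded below. The worst-case time to reach a fixed residual is $O(n^2)$ when the graph depends only on past decisions. It is $p^{-(1/2+o(1))n^2}$ when the graph may also depend on current decisions, and $p^{-(1+o(1))n^2}$ under arbitrary dependence. All the examples use scalar states and graphs of maximum degree three.

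## 1 Introduction

Many tasks of a multi-agent system amount to finding a common point of convex sets, each known to one agent. The projected consensus algorithm [2] does this by alternating local averaging and local projection. Shi and Johansson [1] let every agent choose between the two operations by a Bernoulli trial. They proved almost sure convergence for directed graphs that are strongly connected over windows of fixed length with any positive probability $q$. For bidirectional graphs and a compact intersection, they needed no bound on the window lengths.

The role of connectivity in such algorithms has been studied at length. Unbounded windows are harmless for bidirectional averaging but can defeat directed averaging [3], for which sufficient growth conditions are given in [4, 5]. With symmetric weights and a connected graph at every step, averaging takes $O(n^2)$ steps [6]. Common fixed points can be computed under repeated joint strong connectivity [7] and under reciprocity conditions [8]. Distributed optimization has also been analyzed over networks that depend on the state [9], and over dependent networks that are balanced in conditional expectation [10].

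The algorithm of [1] raises a different question. It has two sources of randomness, the graph and the decisions, and [1] takes them to be independent. However, the availability of a link may depend on whether its endpoints are computing or communicating. A projecting agent ignores what it receives, so a bidirectional link then carries information in one direction only. The effective interactions need not be reciprocal or balanced, and the conditions above may fail.

In this paper we distinguish graphs that depend on past decisions (*predictable*), on past and current decisions (*causal*), and on all decisions (*arbitrary*). For directed graphs, Theorem 4.1 gives the exact value of $q$ above which no independence between graph and decisions is needed. The results for bidirectional graphs are as follows.

| Graph process | Exact condition for guaranteed convergence (every window connected, $B_\tau$ nondecreasing) | Worst-case time ($p$ fixed, every step connected, symmetric weights) |
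|---|---|---|
| predictable | none | $O(n^2)$ |
| causal | $\sum_\tau p^{n(n-1)B_\tau/2}=\infty$ | $p^{-n^2/2+O(n\log n)}$ |
| arbitrary | $\sum_\tau p^{(n-1)^2B_\tau}=\infty$ | $p^{-n^2+O(n^{3/2}\log n)}$ |

The first row follows from arguments like those of [1, 6] and is included for comparison. To our knowledge, the other two rows and Theorem 4.1 are new. We also address the choice of $p$, a question raised in [1]. In the setting of the last column, polynomial time over causal graphs requires $1-p=O(n^{-2}\log^2n)$, and it is attained with $1-p$ of order $n^{-2}$.

Our examples meet the connectivity requirement with links that carry no useful information. This idea is known from lower bounds for token forwarding against adaptive adversaries [11]. Exponential slowdown of simple random walks on changing undirected graphs was shown in [12]. The additional mechanism here is that a node which has received information can be made to forget it.

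Section 2 collects notation, and Section 3 presents the model and a pathwise convergence lemma. Sections 4 and 5 treat directed and bidirectional graphs. Section 6 studies the convergence time, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Directed Graphs

All graphs have node set $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. Node $j$ is a *neighbor* of $i$ if $(j,i)$ is an arc. A graph is *bidirectional* if its arcs come in opposite pairs, called *edges*. The *joint graph* of a time interval is the union of the graphs in that interval.

### 2.2 Convex Analysis

For a closed convex set $K\subseteq\mathbb R^d$, let $P_K$ be the projector onto $K$ and $|x|_K=|x-P_Kx|$. We use the standard inequality
$$|P_Kx-z|^2\le|x-z|^2-|x|_K^2,\qquad z\in K,\tag{1}$$
and, for convex coefficients $a_j$, the identity
$$\Big|\sum_ja_jx_j-z\Big|^2=\sum_ja_j|x_j-z|^2-\sum_{j<l}a_ja_l|x_j-x_l|^2.\tag{2}$$

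### 2.3 Bernoulli Trials

We need Lévy's extension of the Borel–Cantelli lemma [13].

**Lemma 2.1.** *Let $(\mathcal H_m)$ be a filtration and $E_m\in\mathcal H_{m+1}$. If $\sum_m\mathbf P(E_m\mid\mathcal H_m)=\infty$ almost surely (a.s.), then infinitely many $E_m$ occur a.s.*

## 3 Problem Formulation

### 3.1 Multi-agent Model

Agent $i$ knows the set $X_i\subseteq\mathbb R^d$ of minimizers of its own cost. At time $k$ the agents communicate over a random graph $\mathcal G_k$ with weight matrix $A(k)=(a_{ij}(k))$. The following assumptions, taken from [1], hold throughout.

**A1** *(Solution Sets)* Each $X_i$ is closed and convex, and $X_0=\bigcap_iX_i$ is nonempty.

**A2** *(Weights)* The rows of $A(k)$ sum to one. We have $a_{ij}(k)\ge\eta$ if $j=i$ or $j$ is a neighbor of $i$ in $\mathcal G_k$, and $a_{ij}(k)=0$ otherwise.

**A3** *(Decisions)* The variables $\chi_i(k)\in\{0,1\}$ are independent, with $\mathbf P(\chi_i(k)=1)=p\in(0,1)$.

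We take $0<\eta\le1/4$, which is no restriction for the convergence statements. From a deterministic initial state, the algorithm is
$$x_i(k+1)=\begin{cases}\sum_ja_{ij}(k)x_j(k),&\chi_i(k)=1\quad(i\text{ averages}),\\ P_{X_i}x_i(k),&\chi_i(k)=0\quad(i\text{ projects}).\end{cases}\tag{3}$$

*Optimal set aggregation* means $\max_i|x_i(k)|_{X_0}\to0$, and *consensus* means $\max_{i,j}|x_i(k)-x_j(k)|\to0$. *Optimal consensus* means that both hold.

Let $\mathcal F_k$ be the $\sigma$-field generated by $\chi(l)$ and $A(l)$ for $l<k$.

**Definition 3.1.** The graph process is

1. *predictable* if $\chi(k)$ is independent of $(\mathcal F_k,A(k))$ for all $k$;
2. *causal* if $\chi(k)$ is independent of $\mathcal F_k$ for all $k$;
3. *arbitrary* if no restriction is placed on its dependence on the decisions.

Each class contains the previous one. The processes of [1] are predictable.

All our lower bounds use the following *test problem*:
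$$d=1,\qquad X_n=\{0\},\ x_n(0)=0,\qquad X_i=[0,1],\ x_i(0)=1\quad(i<n).\tag{4}$$
Its graphs will be bidirectional, with maximum degree three and weight $1/4$ on every edge, so A2 holds. All states stay in $[0,1]$. A node $i<n$ is unchanged by projection, and its state is positive at every finite time.

### 3.2 Basic Properties

Let $W(k)$ be obtained from $A(k)$ by replacing the row of each projecting node with the corresponding row of the identity. Put $W(t,s)=W(t-1)\cdots W(s)$.

Call a convex function $g:\mathbb R^d\to\mathbb R$ *admissible* if $g(P_{X_i}x)\le g(x)$ for all $i$ and $x$. By (1), $g_z(x)=|x-z|^2$ is admissible for $z\in X_0$. For admissible $g$, convexity and induction give
$$g(x_l(t))\le\sum_jW_{lj}(t,s)\,g(x_j(s)).$$
Hence $M_g(k)=\max_lg(x_l(k))$ is nonincreasing. Moreover,
$$\min_lW_{li}(t,s)\ge c\quad\Longrightarrow\quad M_g(t)\le(1-c)M_g(s)+c\,g(x_i(s)).\tag{5}$$

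The next lemma allows different nodes to influence the network at widely separated times. Its proof treats separately the sets that do and do not contain a cluster point, as in [14, 15].

**Lemma 3.1.** *Fix a sample path and $c>0$. Suppose that for every node $i$ there are arbitrarily large $s$ such that $\chi_i(s-1)=0$ and $\min_lW_{li}(t,s)\ge c$ for some $t>s$. Then all states converge to one point of $X_0$.*

*Proof.* Fix $z\in X_0$. The states are bounded because $M_{g_z}$ is nonincreasing. Choose pairs $(i_m,s_m)$ as in the hypothesis, with $s_m\to\infty$ and every node occurring infinitely often. Put $y_m=x_{i_m}(s_m)\in X_{i_m}$. By (5),
$$\lim_mg(y_m)=\lim_kM_g(k)\quad\text{for every admissible }g.\tag{6}$$

Let $y$ be a cluster point of $(y_m)$. Choose $\delta>0$ such that $|y|_{X_j}\ge2\delta$ whenever $y\notin X_j$. Define
$$b(x)=\big(\max\{\delta^2-|x-y|^2,0\}\big)^2,\qquad g=4\delta^2g_z-b.$$

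We show that $g$ is admissible. Up to an affine function, $g$ is the function $4\delta^2r^2-(\max\{\delta^2-r^2,0\})^2$ of $r=|x-y|$. This function is $C^1$, nondecreasing and convex on $r\ge0$, so $g$ is convex.

If $y\in X_j$ or $b(x)=0$, then projecting $x$ onto $X_j$ does not decrease $b$. Otherwise $|x|_{X_j}\ge\delta$, and by (1) the projection lowers $4\delta^2g_z$ by at least $4\delta^4\ge b(x)$. In both cases $g$ does not increase.

Applying (6) to $g$ and $g_z$ shows that $b(y_m)$ converges. Its limit is $b(y)=\delta^4$, so $y_m\to y$. Every $X_i$ contains infinitely many $y_m$, and therefore $y\in X_0$. Finally, (6) applied to $g_y$ gives $\max_l|x_l(k)-y|\to0$. $\square$

## 4 Directed Graphs

Following [1], the graph process is *stochastically uniformly strongly connected* with parameters $(B,q)$ if the joint graph of any $B$ consecutive steps is strongly connected with probability at least $q$. We write SUSC$(B,q)$ when, in addition, these events are independent for disjoint windows. This is how we read the connectivity independence assumption of [1].

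When the graph is independent of the decisions, any $q>0$ suffices [1]. Without that independence there is a threshold.

**Theorem 4.1.**

1. *If $q>1-p^{(n-1)B}$, algorithm (3) achieves optimal consensus a.s. for every SUSC$(B,q)$ process, however it depends on the decisions.*
2. *If $q\le1-p^{(n-1)B}$, there is a causal, i.i.d., bidirectional SUSC$(B,q)$ process for which both consensus and optimal set aggregation fail a.s. on (4).*

### 4.1 Convergence

We prove part 1. Let $C_m$ be the event that the window $[mB,(m+1)B)$ has a strongly connected joint graph. Let $D_m^i$ be the event that all nodes other than $i$ average throughout this window. Its probability is $\pi=p^{(n-1)B}$. Put $\gamma=(q+\pi-1)/3>0$.

*Step 1.* Divide the windows into consecutive groups of $J$. Call a group *regular* if both of the following hold.

- At least $(q-\gamma)J$ of its events $C_m$ occur.
- For each $i$, at least $(\pi-\gamma)J$ of its events $D_m^i$ occur, and $i$ projects at least once.

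By Chebyshev's inequality, we can fix $J$ so that each condition fails with probability at most $1/(3n)$. Each condition, taken by itself, is independent across groups. Applying the strong law to the two conditions separately, the irregular groups have upper density at most $2/(3n)$ a.s. Hence there are infinitely many runs of $n$ consecutive regular groups.

Since $q+\pi-2\gamma>1$, every regular group contains, for each $i$, a window in which $C_m\cap D_m^i$ occurs.

*Step 2.* Fix such a run and a node $i$. Let $i$ project at time $s-1$ in the first group, and define the set of nodes it has not yet reached:
$$U(k)=\{l:W_{li}(k,s)=0\},\qquad k\ge s.\tag{7}$$
The diagonal entries of $W(k)$ are positive, so $U(k)$ is nonincreasing and never contains $i$.

A nonempty $U$ loses a node in any window where $C_m\cap D_m^i$ occurs. Indeed, some arc enters $U$ during that window, and all nodes of $U$ average. Thus $U(t)=\emptyset$ at the end $t$ of the run. Every positive entry of $W(t,s)$ is at least $\eta^{nJB}$, so Lemma 3.1 applies. $\square$

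### 4.2 Sharpness

We prove part 2. Let $\mathcal G_k$ contain the path $1,2,\dots,n-1$. If any of these nodes projects at time $k$, join the first such node to $n$.

The graphs are i.i.d. A window of length $B$ is disconnected exactly when nodes $1,\dots,n-1$ average throughout it, which has probability $p^{(n-1)B}$. No averaging node ever has $n$ as a neighbor. Therefore $x_i(k)=1$ for all $i<n$ and all $k$, while $x_n(k)=0$ infinitely often. $\square$

## 5 Bidirectional Graphs

Fix times $0=k_0<k_1<\cdots$. Window $\tau$ is $[k_\tau,k_{\tau+1})$, and its length is $B_\tau$. The example of Section 4.2 shows that no fixed connection probability $q<1$ is enough for long windows. We therefore impose the strongest form of the connectivity condition in [1].

**A4** *(Connected Windows)* Every $\mathcal G_k$ is bidirectional, and the joint graph of every window is connected a.s.

We say that optimal consensus is *guaranteed* for a class of graph processes if it holds a.s. for all sets, initial states and processes of that class satisfying A1–A4.

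**Theorem 5.1.** *Let $(B_\tau)$ be nondecreasing. Optimal consensus is guaranteed*

1. *for predictable processes, always;*
2. *for causal processes, if and only if $\sum_\tau p^{n(n-1)B_\tau/2}=\infty$;*
3. *for arbitrary processes, if and only if $\sum_\tau p^{(n-1)^2B_\tau}=\infty$.*

*If one of these series converges, then for some process of the corresponding class both consensus and optimal set aggregation fail a.s. on (4).*

**Remark 5.1.** Let $B_\tau=\lceil\gamma\log_{1/p}(\tau+2)\rceil$. The two conditions become $\gamma\le2/(n(n-1))$ and $\gamma\le1/(n-1)^2$, which differ for every $n\ge3$. Neither depends on $\eta$, and $X_0$ need not be compact.

### 5.1 Convergence

**Lemma 5.1.** *Assume A4. Fix a node $i$, put $s=k_\tau$ and $t=k_{\tau+n-1}$, and define $U(k)$ by (7). Suppose that at each $k\in[s,t)$, every node of $U(k)$ with a neighbor outside $U(k)$ averages. Then $|U(k_{\tau+j})|\le n-1-j$ for $0\le j\le n-1$, and*
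$$\min_lW_{li}(t,s)\ge\eta^{n-1}.$$

*Proof.* Consider the least positive entry of column $i$ of $W(k,s)$. It does not decrease at a step with no edge between $U(k)$ and its complement. At a step with such an edge, it is multiplied by at least $\eta$, and $U$ loses a node. There are at most $n-1$ steps of the second kind. Every window that starts with $U\ne\emptyset$ contains one. $\square$

**Proposition 5.1.** *The conditions in Theorem 5.1 are sufficient.*

*Proof.* With $i,s,t$ as in Lemma 5.1, define a set $R(k)$ according to the class of the process.

- Predictable: $R(k)$ consists of the nodes of $U(k)$ with a neighbor outside $U(k)$.
- Causal: $R(k)=U(k)$.
- Arbitrary: $R(k)=\mathcal V\setminus\{i\}$.

Let $E$ be the event that all nodes of $R(k)$ average at every $k\in[s,t)$. On $E$, Lemma 5.1 applies and $\sum_k|R(k)|\le K$, where respectively
$$K=n-1,\qquad K=\tfrac12n(n-1)B_{\tau+n-2},\qquad K=(n-1)^2B_{\tau+n-2}.$$
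The first bound holds because a node leaves $U$ as soon as it belongs to $R(k)$.

In the first two cases, $\chi(k)$ is independent of $(\mathcal F_k,R(k))$. Successive conditioning gives $\mathbf E\big[\mathbf 1_E\,p^{-\sum_k|R(k)|}\mid\mathcal F_s\big]=1$, and hence
$$\mathbf P(E\mid\mathcal F_s)\ge p^K.\tag{8}$$
In the third case, $E$ depends only on the decisions in $[s,t)$, and $\mathbf P(E)\ge p^K$.

Take $\tau=nm+1$ for $m=0,1,\dots$, and intersect $E$ with $\{\chi_i(s-1)=0\}$. This costs a factor $1-p$. The time intervals for different $m$ are disjoint. Since $(B_\tau)$ is nondecreasing, the assumed divergence gives $\sum_mp^K=\infty$. By Lemma 2.1, infinitely many of these events occur a.s. In the third case we apply that lemma to the filtration of the decisions alone.

This holds for every $i$, so Lemma 3.1 completes the proof. $\square$

### 5.2 Sharpness

We construct graph processes for (4). Put $N=n-1$ and $\rho=1-p(1-p)/4$. Let $L$ be the least positive integer with $n^2\rho^L\le p^{n^2}$, and let $H=2NL$.

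The construction maintains an ordering $v_1,\dots,v_N$ of the nodes $1,\dots,N$, with $v_n=n$. It also maintains a *level* $m\in\{1,\dots,N\}$, initially $N$. The nodes of $S=\{v_1,\dots,v_m\}$ are *protected*.

For $w\in S$, let $\mathcal T(w)$ consist of

- a path through $S$ that ends at $w$;
- the edge $\{w,v_{m+1}\}$;
- the path $w,v_{m+2},\dots,v_n$, if $m<N$.

This is a spanning tree of maximum degree three. Node $v_{m+1}$ is a leaf, and $w$ is the only protected node with an unprotected neighbor.

**The graphs.** If some protected node projects at step $k$, let $w$ be the first such node and use $\mathcal T(w)$. Otherwise use the empty graph, with one exception. If $k$ is the last step of a window in which no protected node has projected, use $\mathcal T(v_m)$, and call the window a *breach*. Every window contains a spanning tree, so A4 holds.

**The levels.** After a breach, decrease $m$ by one. If this gives zero, declare a *collapse* and reset $m=N$. After $L$ consecutive windows at the same level $m<N$ without a breach, increase $m$ by one and call this a *promotion*. The ordering may be changed only at the start of a window with level $N$.

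The first lemma shows that a node has almost returned to the protected values by the time it is promoted. Define
$$\zeta_\tau=\max_{i\ne j}\,(3/4)^{\#\{k\in[k_\tau,k_{\tau+L})\,:\ \chi_i(k)=1,\ \chi_j(k)=0\}}.$$
By A3 and the choice of $L$,
$$\mathbf E\zeta_\tau\le n^2\rho^{LB_\tau}\le p^{n^2B_\tau}.\tag{9}$$

**Lemma 5.2.** *Let $u(k)$ be the least state of a protected node. Then $u$ can decrease only at promotions and collapses. A promotion following windows $\tau,\dots,\tau+L-1$ leaves $u(k_{\tau+L})\ge(1-\zeta_\tau)u(k_\tau)$.*

*Proof.* Except at the last step of a breach, every protected node that averages has only protected neighbors. At that step the same is true of every protected node other than $v_m$, which then leaves $S$. This proves the first claim.

During the $L$ windows before a promotion, $v_{m+1}$ has at most one neighbor, whose state is at least $u(k_\tau)$. Thus the quantity
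$$\max\{u(k_\tau)-x_{v_{m+1}}(k),0\}$$
starts at no more than $u(k_\tau)$ and never increases. It is multiplied by at most $3/4$ whenever $v_{m+1}$ averages and $v_1$ projects. This proves the second claim. $\square$

Next we identify the decisions that can cause a collapse. Let $Z_\sigma$ be the set of nodes $i<n$ that average throughout window $\sigma$. Call an ordering *unsafe at $\tau$* if there are $\tau\le\sigma_1<\dots<\sigma_N<\tau+H$ with
$$\{v_1,\dots,v_{N-j+1}\}\subseteq Z_{\sigma_j},\qquad j=1,\dots,N.\tag{10}$$
Otherwise it is *safe at $\tau$*. An *episode* begins with a breach at level $N$ and ends when the level is $N$ again.

**Lemma 5.3.** *If an episode begins at window $\tau$ and ends in a collapse, then its ordering is unsafe at $\tau$.*

*Proof.* The episode has at least $N$ breaches. Let $\sigma_1,\dots,\sigma_N$ be the first $N$. Until the episode ends, there are fewer promotions than breaches, and the level changes at least once every $L$ windows. So the $N$th breach is among the first $2N-1$ changes of level, and $\sigma_N<\tau+H$. The $j$th breach occurs at level at least $N-j+1$, which gives (10). $\square$

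**Proposition 5.2.** *The conditions in parts 2 and 3 of Theorem 5.1 are necessary, and the final assertion of that theorem holds.*

*Proof.* We first choose the orderings and then apply the two lemmas.

*Step 1.* For part 2, keep one ordering forever. The resulting process is causal. Call $\tau$ *bad* if this ordering is unsafe at $\tau$. A union bound over the windows in (10) gives
$$\mathbf P(\tau\text{ is bad})\le H^Np^{(N+(N-1)+\dots+1)B_\tau}=H^Np^{n(n-1)B_\tau/2}.\tag{11}$$

*Step 2.* For part 3, whenever a window $\tau$ starts at level $N$, choose an ordering that is safe at $\tau$ if there is one. Call $\tau$ *bad* if every ordering is unsafe at $\tau$.

Any node $i<n$ can be placed first. So if $\tau$ is bad, each of these nodes belongs to at least $N$ of the sets $Z_\tau,\dots,Z_{\tau+H-1}$. These conditions are independent for different nodes, and hence
$$\mathbf P(\tau\text{ is bad})\le\big(H^Np^{NB_\tau}\big)^N=H^{N^2}p^{(n-1)^2B_\tau}.\tag{12}$$

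*Step 3.* Suppose the relevant series converges. By (11) or (12), only finitely many $\tau$ are bad a.s. By Lemma 5.3, there are only finitely many collapses. By (9), $\sum_\tau\zeta_\tau<\infty$ a.s.

Since $u$ is positive at every finite time, Lemma 5.2 gives $\inf_ku(k)>0$ a.s. But $X_0=\{0\}$, and $x_n(k)=0$ infinitely often. Both aggregation and consensus therefore fail. $\square$

Propositions 5.1 and 5.2 prove Theorem 5.1.

## 6 Convergence Time

In this section every $\mathcal G_k$ is connected and every $A(k)$ is symmetric. Theorem 5.1 with $B_\tau=1$ then guarantees optimal consensus for all three classes. We compare their speeds.

Fix $\eta\in(0,1/4]$ and $\varepsilon\in(0,1/2)$. Define the residual and its hitting time by
$$r(k)=\max_{i,j}|x_i(k)-x_j(k)|+\max_i|x_i(k)|_{X_i},\qquad T=\inf\{k:r(k)\le\varepsilon\}.$$
Let $T_{\rm pred}$, $T_{\rm caus}$ and $T_{\rm arb}$ be the suprema of $\mathbf ET$ over the three classes of such processes. The suprema also range over all dimensions, all sets satisfying A1, and all initial states with $\max_i|x_i(0)-z|\le1$ for some $z\in X_0$. We write $M(k)=M_{g_z}(k)\le1$.

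**Theorem 6.1.** *For fixed $p,\eta,\varepsilon$, as $n\to\infty$,*
$$T_{\rm pred}=O(n^2),\qquad T_{\rm caus}=p^{-n^2/2+O(n\log n)},\qquad T_{\rm arb}=p^{-n^2+O(n^{3/2}\log n)}.$$
*The two lower bounds hold on (4), with every $\mathcal G_k$ a tree of maximum degree three.*

The second result allows $p$ to depend on $n$.

**Theorem 6.2.** *Let $n\ge3$. There are an absolute constant $c>0$ and a constant $C=C(\eta,\varepsilon)$ such that:*

1. *for every $p$, $\ T_{\rm caus}\ge c\exp\big(cn\sqrt{1-p}\big)$;*
2. *if $1-p\le\eta^2/(16n^2)$, then $T_{\rm caus}\le Cn^5\big(n^3+(1-p)^{-1}\big)$.*

### 6.1 Fixed Decision Probability

*Proof of Theorem 6.1.* The first two steps give the upper bounds, and the last two give the lower bounds.

*Step 1.* Let the process be predictable. Condition on $\mathcal F_k$ and $A(k)$, and use (1), (2) and symmetry. The expected decrease of $\sum_i|x_i(k)-z|^2$ is at least
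$$p\eta^2\sum_{\{i,j\}\text{ edge}}|x_i(k)-x_j(k)|^2+(1-p)\sum_i|x_i(k)|_{X_i}^2\ \ge\ \frac{p(1-p)\eta^2}{2n}\,r(k)^2.$$
The inequality uses Cauchy–Schwarz along a path joining the two farthest states. The sum is initially at most $n$, so $\mathbf ET=O(n^2)$.

*Step 2.* Put $\delta=\eta^2\varepsilon^2/(16n^2)$. Suppose that $r(k)>\varepsilon$, all nodes project at time $k$, and all nodes average at time $k+1$. We claim that some node $i$ satisfies
$$|x_i(k+2)-z|^2\le M(k)-\delta.\tag{13}$$
If some $|x_i(k)|_{X_i}\ge\varepsilon/4$, this follows from (1) and $a_{ii}(k+1)\ge\eta$. Otherwise the states at time $k+1$ have diameter greater than $\varepsilon/4$. Some edge of $\mathcal G_{k+1}$ then joins states more than $\varepsilon/(4n)$ apart, and (2) gives the claim.

Divide time into cycles of $n+1$ steps. Call a cycle *successful* if its first two steps are as above and its last $n-1$ steps satisfy the following condition.

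- In the causal case, the event $E$ of Proposition 5.1 occurs for a node $i$ minimizing the left side of (13). By (8), the conditional probability of success is at least $(1-p)^np^{n+n(n-1)/2}$.
- In the arbitrary case, all nodes average. Successes are independent and have probability $(1-p)^np^{n^2}$.

By Lemma 5.1 and (5), a successful cycle starting before $T$ lowers $M$ by at least $\eta^{n-1}\delta$. There are at most $\eta^{1-n}/\delta$ such cycles. Hence
$$T_{\rm caus}\le e^{O(n)}p^{-n^2/2},\qquad T_{\rm arb}\le e^{O(n)}p^{-n^2}.$$

*Step 3.* Use the processes of Section 5.2 with $B_\tau=1$. Every graph is then a spanning tree, $H=O(n^3)$, and $r(k)\ge u(k)$. Let $\beta$ bound the probability that a given $\tau$ is bad.

If no $\tau<t$ is bad and $\sum_{\tau<t}\zeta_\tau\le1/2$, then Lemmas 5.2 and 5.3 give $u(k)\ge1/2$ for all $k\le t$. By (9) and Markov's inequality, $\mathbf P(T\le t)\le t(\beta+2p^{n^2})$. Therefore
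$$\mathbf ET\ge\frac1{4\beta+8p^{n^2}}.\tag{14}$$
Together with (11), this proves the lower bound on $T_{\rm caus}$.

*Step 4.* For $T_{\rm arb}$ the factor $H^{N^2}$ in (12) is too large, so we estimate $\beta$ differently. Put $\kappa=\lceil\sqrt N\rceil$ and $\nu=\lceil\sqrt N\ln(2H)\rceil$. Both are less than $N$ for large $n$. Call a window $\sigma$ *heavy* if $|Z_\sigma|\ge N-\kappa$. This has probability at most $N^\kappa p^{N-\kappa}$.

Fix the decisions, and draw $\nu$ nodes independently and uniformly from $\{1,\dots,N\}$. If $\sigma$ is not heavy, they all lie in $Z_\sigma$ with probability at most $(1-\kappa/N)^\nu\le1/(2H)$. Consequently some set of $\nu$ nodes is contained in $Z_\sigma$, for $\tau\le\sigma<\tau+H$, only when $\sigma$ is heavy.

Place these nodes first in an ordering. If $\tau$ is bad, this ordering is unsafe, and the windows $\sigma_1,\dots,\sigma_{N-\nu+1}$ in (10) are heavy. We may therefore take
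$$\beta=\big(HN^\kappa p^{N-\kappa}\big)^{N-\nu+1}=p^{n^2+O(n^{3/2}\log n)}.$$
Now (14) completes the proof. $\square$

### 6.2 Choice of the Decision Probability

*Proof of Theorem 6.2, part 1.* Consider (4), and put $h=\lceil n/2\rceil$. Keep the path $1,\dots,n$ at all times. For each $j>h$, add the edge $\{j-h,j\}$ whenever $j-h$ projects.

Let $\psi_j(k)=\mathbf E[1-x_j(k)]$, with the convention $\psi_0=\psi_1$. For $j<n$,
$$\psi_j(k+1)=\psi_j+\frac p4(\psi_{j-1}+\psi_{j+1}-2\psi_j)+\mathbf 1_{j>h}\frac{p(1-p)}4(\psi_{j-h}-\psi_j),$$
where the right side is evaluated at time $k$. It is a convex combination of the $\psi_l(k)$.

Define $\theta>0$ by $2(\cosh\theta-1)=1-p$, so that $\theta\ge\sqrt{(1-p)/2}$. Put
$$\varphi_j=\frac{\cosh(\theta\max\{j-h,0\})}{\cosh(\theta(n-h))}.$$
Substituting $\varphi$ into the right side of the recursion gives at most $\varphi_j+\varphi_1$. Also $\psi_n(k)\le1=\varphi_n$. Induction yields $\psi_j(k)\le\varphi_j+k\varphi_1$.

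Since $r(k)\ge x_1(k)$, Markov's inequality and a union bound give $\mathbf P(T\le t)\le2(t+1)^2\varphi_1$. The claim follows from $T\ge1$ and $\varphi_1\le2e^{-\theta\lfloor n/2\rfloor}$. $\square$

For part 2 we follow a concave power of a nonnegative solution, as in Moser's method for parabolic equations [16].

**Lemma 6.1.** *Let the process be causal and $1-p\le\eta^2/(16n^2)$. Let $s$ be a finite stopping time and $i$ an $\mathcal F_s$-measurable node. There is a stopping time $t\ge s$ such that*
$$\mathbf E[t-s\mid\mathcal F_s]\le\frac{32n^3}{\eta^2},\qquad \mathbf P\Big(\min_lW_{li}(t,s)\ge\frac1{16n^2}\ \Big|\ \mathcal F_s\Big)\ge\frac1{2n}.$$

*Proof.* Put
$$y_l(k)=\sqrt{W_{li}(k,s)},\qquad Y=\max_ly_l,\qquad \omega=Y-\min_ly_l,\qquad\Phi=\sum_ly_l.$$
Then $\Phi(s)=1$ and $\Phi\le n$. Suppress the argument $k$. If $l$ averages, (2) gives
$$y_l(k+1)\ge(Ay)_l+\frac{\eta^2}{2Y}\sum_{j\text{ neighbor of }l}(y_j-y_l)^2.$$
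If $l$ projects, then $y_l(k+1)\ge(Ay)_l-Y$. Symmetry gives $\sum_l(Ay)_l=\Phi$. By connectivity, on every sample path,
$$\Phi(k+1)-\Phi(k)\ge\mathbf 1\{\text{all nodes average}\}\,\frac{\eta^2\omega^2}{nY}-Y\sum_l(1-\chi_l(k)).$$

Let $t\ge s$ be the first time at which $\omega<Y/2$ or $\Phi\le1/2$. Since $p^n\ge1/2$, the conditional expected increment of $\Phi$ before $t$ is at least
$$\frac{\eta^2Y}{8n}-n(1-p)Y\ge\frac{\eta^2Y}{16n}\ge\frac{\eta^2}{32n^2}.$$
Optional stopping gives the bound on $\mathbf E[t-s\mid\mathcal F_s]$, and also $\mathbf E[\Phi(t)\mid\mathcal F_s]\ge1$. Hence $\Phi(t)>1/2$ with conditional probability at least $1/(2n)$. On this event, $\min_ly_l(t)>Y(t)/2>1/(4n)$. $\square$

*Proof of Theorem 6.2, part 2.* Keep $\delta=\eta^2\varepsilon^2/(16n^2)$. At each time $k<T$, with conditional probability at least $1-p$, some node $i$ satisfies
$$|x_i(k+1)-z|^2\le M(k)-\delta.$$
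Indeed, if some $|x_i(k)|_{X_i}\ge\varepsilon/2$, it suffices that $i$ projects. Otherwise the states have diameter greater than $\varepsilon/2$, and it suffices that all nodes average.

Divide time into trials. A trial waits for such a step or for $T$, whichever comes first. In the former case it then runs to the stopping time of Lemma 6.1. Its conditional expected length is at most $(1-p)^{-1}+32n^3/\eta^2$.

By (5), each trial that reaches its second stage lowers $M$ by at least $\delta/(32n^3)$ in conditional expectation. The expected number of trials is therefore at most $1+32n^3/\delta=O(n^5)$. Multiplying the two bounds proves the claim. $\square$

## 7 Conclusions

We determined how far the independence between graph and decisions in [1] can be relaxed. For directed graphs, it can be dropped exactly above the connection probability $1-p^{(n-1)B}$. For bidirectional graphs with connected windows of nondecreasing length, dependence on the past is harmless. Dependence on current and future decisions leads to exact series conditions, with exponents $n(n-1)/2$ and $(n-1)^2$. To leading order, the same exponents govern the worst-case convergence time when every graph is connected.

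Three questions remain open: the criterion for nonmonotone window lengths, the exponent for a prescribed short look-ahead, and the logarithmic gap in the choice of $p$.
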